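# Loud Clients Drift Most: Sharp Error Floors for Zeroth-Order Federated Fine-Tuning under Label Skew

Claude

*Autonomous unpublished manuscript*

## Abstract

In the zeroth-order (ZO) federated method MEERKAT, the server replays each client's local steps and records GradIP, the inner product of the client's gradient estimate with a fixed reference gradient. The variant MEERKAT-VP stops early those clients whose GradIP dies out. We ask whether these quiet clients are the ones that drift. For cross-entropy with logits affine in the trainable parameters, and any constant stepsize, they are not the worst drifters. GradIP vanishes exactly on separable clients, which drift by $\Theta(\log T)$ in $T$ local steps. A client that lacks a label but cannot separate the labels it holds stays loud and drifts by $\Theta(\sqrt T)$. Its rescaled path converges to a reflected Brownian motion in a cone.

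One such client makes the error floor of MEERKAT $\Theta(\sqrt T)$, while first-order local SGD on the same data has floor $O(\log T)$. Stopping the quiet clients then leaves the floor at $\Theta(\sqrt T)$ or raises it to $\Theta(T)$, and we determine which occurs. Finally, the running sum of GradIP identifies every client's type and gives a stopping rule whose floor is bounded uniformly in $T$.

## 1 Introduction

Federated learning saves communication by letting clients take several local steps between synchronizations [1]. ZO fine-tuning adds a second saving: a local step needs two forward passes [2] and can be transmitted as one scalar. With Non-IID data, however, local steps pull the clients apart. The averaged model then has an *error floor* that further rounds do not remove.

Ran et al. [3] address this with MEERKAT, which trains a fixed sparse set of parameters using seeds supplied by the server. The server can therefore reconstruct each client's trajectory, called its *virtual path*. They observe that GradIP decays on single-label clients and keeps oscillating on IID clients, and MEERKAT-VP limits the decaying clients to one local step. Under a Polyak–Łojasiewicz condition and bounded heterogeneity, they state an $O(T)$ bound on the floor.

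A client with vanishing GradIP is one whose steps are becoming small. This suggests a question:

> *Are the clients that GradIP flags the ones responsible for the error floor, and what does stopping them do to it?*

The answer depends on a third kind of client, between IID and single-label. Part of its data cannot be fitted, so its uploaded scalars never die out. Its loss also has directions along which it never increases, such as lowering the logit of a missing label. First-order noise from the unfittable part is orthogonal to these directions. A ZO step multiplies the same noise by an isotropic vector, so the client diffuses along them, and the loss turns this diffusion into a one-sided drift.

Our contributions are as follows.

- **Three Types of Virtual Path.** Every client drifts by $O(1)$, $\Theta(\log T)$ or $\Theta(\sqrt T)$. We identify the limits in the last two cases. GradIP vanishes only in the middle case.
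- **A Gap Between Zeroth and First Order.** With a client of the third type, the ZO floor is $\Theta(\sqrt T)$ and the first-order floor is $O(\log T)$. This holds for every such federation in our model, with no worst-case construction.
- **Early Stopping Can Square the Floor.** If the loud clients share a nonzero direction along which their losses never increase, stopping the quiet ones gives floor $\Theta(T)$.
- **A Repair from the Same Signal.** Thresholding the sum of GradIP gives floor $O(1)$.

## 2 Drift and Error Floors in Zeroth-Order Federated Fine-Tuning

We describe the model, state the theorems, and derive three claims about GradIP. The proofs are in Appendix B.

### 2.1 MEERKAT with Cross-Entropy Loss

**Model.** Let $w\in\mathbb R^n$ collect the trainable coordinates. An example $\xi$ has label $y_\xi$ and logits $b_{\xi j}+\langle\phi_{\xi j},w\rangle$, with softmax probabilities $\pi_{\xi j}(w)$ and loss $\ell_\xi=-\log\pi_{\xi y_\xi}$. This describes a trainable output layer, or a network linearized at its pre-trained weights. Client $k$ has a finitely supported distribution $\mathcal D_k$ and loss $f_k=\mathbb E_{\mathcal D_k}\ell_\xi$. The global loss is $f=\frac1K\sum_k f_k$.

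The *rows* of a client are the vectors $a_{\xi j}=\phi_{\xi y_\xi}-\phi_{\xi j}$, for $\xi$ in its support and $j\ne y_\xi$. Its *cone*
$$\mathcal C_k=\{v:\langle a,v\rangle\ge0\text{ for every row }a\text{ of client }k\}$$
consists of the directions along which $f_k$ never increases.

**Assumption 2.1 (The global loss has a unique minimizer).** $\bigcap_k\mathcal C_k=\{0\}$.

Directions orthogonal to all rows of all clients, such as a common shift of the logits, affect no loss. We project them out beforehand, which does not change the algorithm on the remaining space.

**Assumption 2.2 (Each label can be promoted).** For each label $y$ there is $e_y\in\mathbb R^n$ such that every row satisfies $\langle a_{\xi j},e_y\rangle>0$ if $y_\xi=y$, and $\langle a_{\xi j},e_y\rangle\le0$ otherwise.

Trainable output biases suffice for Assumption 2.2. Both assumptions are in force throughout. The following types are those of Albert and Anderson [4], except that we count a nonzero linear subspace as a case of the third type.

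**Definition 2.3.** Client $k$ is *overlapping* if $\mathcal C_k=\{0\}$, *separable* if $\mathcal C_k$ has nonempty interior, and *quasi-separable* otherwise.

A single-label client is separable. If a client lacks a label $y$ that occurs elsewhere, then $0\neq-e_y\in\mathcal C_k$, so the client is separable or quasi-separable.

**Local steps and GradIP.** Fix $\varepsilon>0$ and a batch size. At step $t$ the client draws an i.i.d. batch $\mathcal B_t$, with average loss $\ell_{\mathcal B_t}$, and receives $z_t\sim\mathcal N(0,I_n)$. It computes
$$g_t=\frac{\ell_{\mathcal B_t}(w_t+\varepsilon z_t)-\ell_{\mathcal B_t}(w_t-\varepsilon z_t)}{2\varepsilon},\qquad G_t=g_tz_t,\qquad w_{t+1}=w_t-\eta G_t .$$
As in [3], $z_t$ is fresh at every step and shared by the clients. Batches are independent. We take $0<\eta\le1$, since any fixed stepsize reduces to this range by rescaling the features and $\varepsilon$. For a reference vector $p\in\mathbb R^n\setminus\{0\}$, which in [3] is the pre-training gradient,
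$$\mathrm{GradIP}_t=\langle p,G_t\rangle .$$
The *first-order* method uses $G_t=\nabla\ell_{\mathcal B_t}(w_t)$ instead. Statements concern the ZO method unless we say otherwise.

**Rounds and the floor.** In round $r$, every client starts from the global model $W^r$, with $W^0$ deterministic. Clients in an *active set* $\mathcal A$ take $T$ steps and the others take one. The average of the endpoints is $W^{r+1}$. Put $\mathcal C_{\mathcal A}=\bigcap_{k\in\mathcal A}\mathcal C_k$, and define the floor
$$\mathcal E=\limsup_{R\to\infty}\frac1R\sum_{r<R}\mathbb E f(W^r)-\min f .$$
In MEERKAT all clients are active. By *ideal MEERKAT-VP* we mean stopping exactly the clients whose GradIP tends to zero. Our floor bounds allow any $\mathcal A$, so they also cover every outcome of a finite calibration phase.

### 2.2 Theoretical Analysis

**Theorem 2.4 (Virtual paths).** Fix $\eta$ and a client with cone $\mathcal C$, started at a deterministic point $w_0$.

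**(a)** If the client is overlapping, then $\sup_t\mathbb Ee^{\theta|w_t|}<\infty$ for some $\theta>0$.

**(b)** If it is separable, let $\hat w$ be the shortest vector with $\langle a,\hat w\rangle\ge1$ for all its rows. Then, for $t\ge2$,
$$\mathbb E|w_t-\hat w\log t|^2\le C_\eta(|w_0|^2+\log t).$$

**(c)** If it is quasi-separable, then $T^{-1}\sum_{t<T}g_t^2\to\tau^2$ in probability for a constant $\tau>0$, and
$$\bigl(T^{-1/2}w_{\lfloor sT\rfloor}\bigr)_{0\le s\le1}\ \Rightarrow\ (\eta\tau Y_s)_{0\le s\le1}.$$
Here $Y$ is standard Brownian motion in $\operatorname{span}\mathcal C$, started at $0$ and normally reflected in $\mathcal C$. Its endpoint $Y_1$ is a standard Gaussian on $\operatorname{span}\mathcal C$ conditioned to lie in $\mathcal C$. The same limits hold if $w_0$ depends on $T$ with $|w_0|=o(\sqrt T)$.

**(d)** If it is separable, then $\mathrm{GradIP}_t\to0$ almost surely. Otherwise there is $c>0$ such that $\mathbb P(|\mathrm{GradIP}_t|\ge c|p|\mid\text{past})\ge c$ for every $t$.

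**Theorem 2.5 (Error floors).** There are $c,C>0$, independent of $\eta$, $T$ and $W^0$, such that the following hold whenever $H:=\eta T\ge2$.

**(a)** If some active client is quasi-separable and $\mathcal C_{\mathcal A}=\{0\}$, then
$$c\,\eta\sqrt T-C\log H\ \le\ \mathcal E\ \le\ C(\eta\sqrt T+\log H).$$

**(b)** If some active client is quasi-separable and $\mathcal C_{\mathcal A}\ne\{0\}$, then
$$c\,\eta T-C\ \le\ \mathcal E\ \le\ C(\eta T+\eta^{-1}\log^2H).$$

**(c)** Suppose no active client is quasi-separable, or the method is first-order. Then $\mathcal E\le C\log H$ if $\mathcal C_{\mathcal A}=\{0\}$, and $\mathcal E\le C\eta^{-1}\log^2H$ in any case.

**(d)** If every active client is overlapping, then $\mathcal E\le C$.

**Proposition 2.6 (Systematic drift).** Fix $\eta$ and let $T\to\infty$.

**(a)** If no active client is quasi-separable, and the vectors $\hat w_k$ of the active separable clients have nonzero sum, then $\mathcal E=\Omega(\log T)$.

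**(b)** If the vectors $\tau_k\mathbb EY_1^{(k)}$ of the active quasi-separable clients have nonzero sum, then $\mathcal E=\Omega(\sqrt T)$ uniformly in $N$ when every client is replaced by $N$ copies.

**Insights.** The vector $\mathbb EY_1$ is nonzero whenever $\mathcal C$ is not a subspace. Reflection therefore converts mean-zero ZO noise into a bias, and by Proposition 2.6 adding clients does not average it away. The size of this drift is proportional to $\tau$, the root mean square of the uploaded scalars. For a given cone and stepsize, a louder client drifts further.

### 2.3 Claim 1: Vanishing GradIP Misses the Largest Drift

Theorem 2.4 gives the following classification. The last column uses the identity
$$\Gamma_T:=\sum_{t<T}\mathrm{GradIP}_t=\eta^{-1}\langle p,w_0-w_T\rangle \tag{1}$$
and assumes that $p$ is generic in the sense of Corollary 2.7.

| Client | GradIP | Drift in $T$ steps | Size of $\Gamma_T$ |
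|---|---|---|---|
| overlapping | persists | $1$ | $1$ |
| separable | vanishes | $\log T$ | $\log T$ |
| quasi-separable | persists | $\sqrt T$ | $\sqrt T$ |

The first two rows prove the GradIP phenomenon of [3] in this model. Clients in the third row stay loud like those in the first, although they drift the most.

### 2.4 Claim 2: Stopping the Quiet Clients Can Square the Floor

Suppose some client is quasi-separable, and fix $\eta$. By Assumption 2.1 and Theorem 2.5(a), MEERKAT has floor $\Theta(\sqrt T)$. Ideal MEERKAT-VP keeps that client active. Its floor is $\Theta(\sqrt T)$ if the cones of the loud clients meet only at $0$, and $\Theta(T)$ otherwise. The second case occurs whenever some label is held only by quiet clients.

The reason is a balance between noise and restoring force. Along a direction in $\mathcal C_{\mathcal A}$, the active clients add variance of order $\eta^2T$ per round and never pull back. The stopped clients can pull back by only $O(\eta)$ per round. The model spreads over the ratio of these quantities, which is $\eta T$.

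### 2.5 Claim 3: Cumulative GradIP Gives a Bounded Floor

**Corollary 2.7.** Suppose $\langle p,\hat w_k\rangle\ne0$ for each separable client, and $p\not\perp\mathcal C_k$ for each quasi-separable client. This excludes only finitely many proper subspaces. Fix $\eta$, run $N$ calibration steps, and declare a client

- overlapping if $|\Gamma_N|\le\sqrt{\log N}$,
- quasi-separable if $|\Gamma_N|>N^{1/4}$,
- separable otherwise.

With probability tending to one as $N\to\infty$, all declarations are correct. On that event, stopping every client with $|\Gamma_N|>\sqrt{\log N}$ gives $\mathcal E\le C$ for all $T\ge2/\eta$.

*Proof.* By (1) and Theorem 2.4, $\Gamma_N$ is tight for an overlapping client. For a separable client, $\Gamma_N/\log N\to-\langle p,\hat w\rangle/\eta\neq0$ in probability. For a quasi-separable client, $\Gamma_N/\sqrt N\Rightarrow-\tau\langle p,Y_1\rangle$, which has no atom at $0$. Now apply Theorem 2.5(d). ∎

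## 3 Example

All the regimes appear with two clients and no input features. Take three labels, and let the parameters be the three logits modulo a common shift. Client 1 holds labels 1 and 2, and client 2 holds label 3. Then
$$\mathcal C_1=\{v_1=v_2\ge v_3\},\qquad \mathcal C_2=\{v_3\ge v_1,\ v_3\ge v_2\}.$$
Both assumptions hold. Client 1 is quasi-separable and loud, while client 2 is separable and quiet. For every fixed stepsize, the floors are as follows.

| Method | Stopped clients | Floor |
|---|---|---|
| First-order local SGD | none | $O(\log T)$ |
| First-order local SGD | 2 | $O(\log^2T)$ |
| MEERKAT | none | $\Theta(\sqrt T)$ |
| Ideal MEERKAT-VP | 2 | $\Theta(T)$ |
| Cumulative GradIP rule | 1 and 2 | $O(1)$ |

If we add a client holding all three labels, the cumulative rule lets it take all $T$ steps, and the floor stays $O(1)$.

## 4 Related Work

The closest mechanism is described by Hoy, Wang and Pan [5]. They show that evolution strategies perform a mean-zero random walk along the flat directions of a quadratic, and they observe this in language models. Square-root diffusion in flat directions is therefore known. What we add is the reflected limit for cross-entropy, the resulting systematic bias, and matching bounds on the federated floor with and without early stopping. Appendix A discusses other work and the sources of our techniques.

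## 5 Conclusion

Vanishing GradIP detects separability, while the largest ZO drift comes from quasi-separable clients. These clients raise the floor from logarithmic to $\Theta(\sqrt T)$, and stopping only the quiet clients can raise it to $\Theta(T)$. Summing GradIP distinguishes all three types.

The results concern cross-entropy loss with affine logits and pooled data that cannot be fitted perfectly. Our constants depend on the data, $n$ and $K$. We ran no experiments, and the theorems neither predict nor contradict the accuracy gains reported in [3] for $T\le100$.

# Appendix

Appendix A reviews related work. Appendix B proves the one-client estimates, then Theorem 2.5, Theorem 2.4 and Proposition 2.6.

## A Review of Related Works

**Local Steps and Error Floors.** General analyses of first-order and ZO federated averaging take stepsizes of order at most $1/T$ [6, 7], and lower bounds such as [8] use constructed instances. Expansions of the stationary bias [9, 10] assume strongly convex clients, which excludes a nontrivial cone. Crawshaw, Woodworth and Liu [11] allow any stepsize and any $T$ for first-order logistic regression. Their pooled data are separable, so there is no floor. Unequal local step counts are known to bias the objective [12]. The linear floor in Theorem 2.5(b) also needs the ZO noise, as part (c) shows.

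**Implicit Bias.** Logarithmic growth along the maximum-margin vector is known for first-order methods [13, 14]. Theorem 2.4(b) is the ZO analogue. Its proof combines the residual argument of [13] with the split comparator of [16]. We also use the decomposition into separable and non-separable parts of Ji and Telgarsky [15]. For gradient descent they obtain logarithmic growth in the quasi-separable case too, and Theorem 2.4(c) shows that this fails for ZO steps.

**Noise in Flat Landscapes.** The papers [17, 18] study stochastic dynamics near flat minimizers. In our limit the stepsize is fixed, and the local loss need not have a minimizer. Lemma B.3 uses Hajek's drift method [19]. The variance-to-drift balance behind Theorem 2.5(b) is familiar from heavy-traffic queueing theory.

## B Theoretical Analysis

### B.1 Notations and Basic Lemmas

Constants $c,C>0$ may change from line to line. They depend only on the data, $n$, $K$, $\varepsilon$ and the batch size. From B.4 on they may also depend on $\eta$. We write $\mathbb E_t$ for expectation given everything before local step $t$.

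Fix a client $k$. Write $\mathcal C=\mathcal C_k$, $L=\operatorname{span}\mathcal C$, $S=L^\perp$ and $d(w)=\operatorname{dist}(w,\mathcal C)$. Decompose $w=x+u$ with $x=P_Sw$ and $u=P_Lw$. Then $|x|\le d(w)$ and $d(u)\le d(w)$.

Index the rows by $i=(\xi,j)$. Call a row *core* if it is orthogonal to $\mathcal C$, and let $I_+$ index the others. Summing one suitable vector of $\mathcal C$ for each $i\in I_+$ gives $v^*\in\mathcal C$ with $\langle a_i,v^*\rangle\ge1$ on $I_+$. We take $v^*=0$ if $I_+$ is empty. In both cases $v^*$ is interior to $\mathcal C$ relative to $L$. Rows are nonzero by Assumption 2.2, so the client is separable exactly when it has no core row.

Define
$$\bar f(w)=\mathbb E_zf_k(w+\varepsilon z),\qquad\lambda_{\xi j}(w)=\mathcal D_k(\xi)\,\mathbb E_z\pi_{\xi j}(w+\varepsilon z),\qquad\Lambda=\sum_{i\in I_+}\lambda_i,$$
and write $\Lambda_t=\Lambda(w_t)$. For the first-order method, set $\varepsilon=0$ in these definitions. Let $\chi=1$ for a quasi-separable client taking ZO steps, and $\chi=0$ otherwise.

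The *core loss* $\ell^\circ_\xi$ is obtained by deleting from the softmax each class $j$ with $(\xi,j)\in I_+$. Let $g^\circ$ be the finite difference $g$ computed from core losses. It depends on $(w,z)$ only through $(P_Sw,P_Sz)$. For a separable client, $g^\circ=0$.

**Lemma B.1 (One step).**

1. $\mathbb E_tG_t=\nabla\bar f(w_t)=-\sum_i\lambda_i(w_t)a_i$, and $0<\lambda_i(w)\le C\min(1,e^{-\langle a_i,w\rangle})$.
2. $\bar f\ge f_k\ge c\,d-C$ everywhere, and $\bar f\le C$ on $\mathcal C$.
3. $|g|,|g^\circ|\le C|z|$, and $|g-g^\circ|\le C\Lambda(w)|z|e^{C|z|}$.
4. $\mathbb E_t|P_LG_t|^2\le C(\Lambda_t+\chi)$.

Parts 1, 2 and 4 also hold for the first-order method.

*Proof.* We have $\nabla\ell_\xi=-\sum_{j\ne y_\xi}\pi_{\xi j}a_{\xi j}$ and $\pi_{\xi j}(w)\le Ce^{-\langle a_{\xi j},w\rangle}$. Gaussian integration by parts gives part 1.

For part 2, Jensen's inequality gives $\bar f\ge f_k$. Also $f_k(w)\ge c\max_i(-\langle a_i,w\rangle)_+-C$, and Hoffman's bound [20] says that this maximum is at least $c\,d(w)$. By part 1, $\bar f\le\bar f(0)$ on $\mathcal C$.

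For part 3, both losses are Lipschitz. Deleting classes of total probability $\beta$ changes the probability vector by $2\beta$ in $\ell_1$. Hence
$$|\nabla\ell_\xi-\nabla\ell^\circ_\xi|\le C\sum_{j:(\xi,j)\in I_+}\pi_{\xi j}.$$
Moreover $\pi_{\xi j}(w+\delta)\le e^{C|\delta|}\pi_{\xi j}(w)$, which also gives $\pi_{\xi j}\le C\lambda_{\xi j}$. Integrate along the segment from $w-\varepsilon z$ to $w+\varepsilon z$.

Part 4 is immediate if $L=\{0\}$ or $\chi=1$. For a separable ZO client it follows from part 3 and $\Lambda\le1$. For the first-order method, $P_L$ annihilates the core rows, so $|P_LG_t|\le C\Lambda_t$. ∎

**Lemma B.2 (Persistent batch noise).** Suppose the client is not separable and takes ZO steps. For a unit vector $v$, let
$$D_t=-\langle v,G_t\rangle+\mathbb E_t[\langle v,G_t\rangle\mid z_t].$$
Then $\mathbb E_t|D_t|\ge c$, uniformly in $v$ and $w_t$.

*Proof.* Let $w=w_t$. Some core row satisfies $\langle a_{\xi j},w\rangle\le0$. Otherwise $w+sv^*$ would lie in $\mathcal C$ for large $s$ without being orthogonal to the core rows. For this $\xi$ and $y=y_\xi$, we get $1-\pi_{\xi y}\ge c$ on the segment between $w\pm\varepsilon e_y$.

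Let $g_\xi(z)$ be the finite difference for a batch consisting only of $\xi$. Assumption 2.2 gives $g_\xi(e_y)\le-c$. The client is not single-label, so it has an example $\xi'$ with another label, and $g_{\xi'}(e_y)\ge0$.

Both functions are Lipschitz in $z$, uniformly in $w$. Thus $|g_\xi-g_{\xi'}|\ge c$ on a ball of fixed radius around $e_y$. Each of the two batches has probability at least $c$, so $\mathbb E_t[|D_t|\mid z_t]\ge c|\langle v,z_t\rangle|$ on that ball. Integrate over the ball. ∎

### B.2 One Round at One Client

Both lemmas in this subsection apply to the ZO and first-order methods.

**Lemma B.3 (Attraction to the cone).** For every $q\in\mathcal C$,
$$\mathbb E_t|w_{t+1}-q|^2\le|w_t-q|^2-c\eta\,d(w_t)+C\eta. \tag{2}$$
There is a constant $\theta>0$ such that, for all $t$,
$$\mathbb Ee^{\theta d(w_t)}\le e^{\theta d(w_0)}+C. \tag{3}$$

*Proof.* By convexity, the left side of (2) is at most $|w_t-q|^2-2\eta(\bar f(w_t)-\bar f(q))+C\eta^2$. Apply Lemma B.1(2).

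Choose a constant $\bar d$ such that, when $d(w_t)>\bar d$, the last two terms of (2) sum to at most $-c\eta\,d(w_t)$, with a smaller $c$. Let $q$ be the projection of $w_t$ onto $\mathcal C$. Taking square roots gives $\mathbb E_td(w_{t+1})\le d(w_t)-c\eta$ whenever $d(w_t)>\bar d$.

The increment of $d$ is always at most $C\eta(1+|z_t|^2)$ in absolute value. Using $e^s\le1+s+s^2e^{|s|}$ with $\theta$ small, we obtain for every $w_t$
$$\mathbb E_te^{\theta d(w_{t+1})}\le(1-c\eta)e^{\theta d(w_t)}+C\eta .$$
Iterating proves (3). ∎

Put $\Psi(s)=s\min(s,H)$. Let $\rho=1$ for an overlapping client, and $\rho=\log H+\chi\eta\sqrt T$ otherwise.

**Lemma B.4 ($T$ local steps).** Let $H\ge2$ and $d_0=d(w_0)$. Then
$$\mathbb E|w_T-w_0|^2\le C(d_0+\rho)^2, \tag{4}$$
$$\mathbb E|w_T|^2\le|w_0|^2-c\Psi(d_0)+C\rho^2. \tag{5}$$

*Proof.* Choose a constant $\kappa\in(0,1]$ with $\kappa\max_i|a_i|\le\theta$. We first show that every $q\in\mathcal C$ with $\langle a_i,q\rangle\ge\kappa^{-1}\log H$ on $I_+$ satisfies
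$$\mathbb E|w_T-q|^2\le|w_0-q|^2-c\Psi(d_0)+C(1+\chi\eta^2T). \tag{6}$$
Let $\sigma$ be the first time that $d(w_t)\le\bar d$, capped at $T$.

*Before $\sigma$.* For $t<T$,
$$\mathbb E[d(w_t);\,t<\sigma]\ge\mathbb E\,d(w_{t\wedge\sigma})-\bar d\ge d_0-\bar d-C\eta t .$$
Summing (2) up to $\sigma$ gives
$$\mathbb E|w_\sigma-q|^2-|w_0-q|^2\le-c\int_0^H(d_0-\bar d-Cs)_+\,ds\le-c\Psi(d_0)+C .$$

*After $\sigma$.* Core rows are orthogonal to $u_t-q$. By parts 1 and 4 of Lemma B.1,
$$\mathbb E_t|u_{t+1}-q|^2-|u_t-q|^2\le2\eta\sum_{i\in I_+}\lambda_i(w_t)\bigl(\langle a_i,w_t\rangle+|a_i||x_t|+C-\kappa^{-1}\log H\bigr)+C\chi\eta^2 .$$
For all real $s$ and $b$,
$$\min(1,e^{-s})(s-b)_+\le e^{-\kappa s}\,\kappa^{-1}e^{\kappa(s-b)}=\kappa^{-1}e^{-\kappa b}.$$
The expected increment is therefore at most $C\eta H^{-1}e^{\theta|x_t|}+C\chi\eta^2$.

On $\{\sigma<T\}$, the strong Markov property and (3) bound the conditional mean of $e^{\theta|x_t|}$ by $C$ for all $t\ge\sigma$. They bound that of $|x_T|^2$ as well. Summing the increments and using $|w-q|^2=|x|^2+|u-q|^2$ proves (6).

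*Choice of $q$.* Let $q_0=\kappa^{-1}(\log H)v^*$, so that $|q_0|\le C\rho$. Applying (6) to $q_0$ plus the projection of $w_0$ onto $\mathcal C$ gives (4). Consequently
$$|\mathbb E(w_T-w_0)|\le C\min(H,d_0+\rho)\le C\bigl(\sqrt{\Psi(d_0)}+\rho\bigr).$$
Finally,
$$\mathbb E|w_T|^2-|w_0|^2=\mathbb E|w_T-q_0|^2-|w_0-q_0|^2+2\langle q_0,\mathbb E(w_T-w_0)\rangle .$$
Apply (6) with $q=q_0$, and Young's inequality to the last term. This gives (5). ∎

### B.3 Error Floor Analysis: Proof of Theorem 2.5

Let $d_k$ be the distance to $\mathcal C_k$. If a family of the cones has intersection $\{0\}$, then $\max_kd_k(w)\ge c|w|$ over that family, by homogeneity and compactness. Hence
$$c|w|-C\le f(w)-\min f\le C|w|+C .$$
It therefore suffices to bound the long-run average of $\mathbb E|W^r|$. In particular, averaging over rounds shows that
$$|w|+\mathbb E\bigl[|W^{r+1}|\bigm|W^r=w\bigr]\ge s\ \text{ for all }w\quad\Longrightarrow\quad\mathcal E\ge cs-C. \tag{7}$$

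**Upper bounds.** Apply (5) to the active clients, and (2) with $q=0$ to the stopped clients. By convexity of the squared norm,
$$\mathbb E\bigl[|W^{r+1}|^2\bigm|W^r=w\bigr]\le|w|^2-c\sum_{k\in\mathcal A}\Psi(d_k(w))-c\eta\sum_{k\notin\mathcal A}d_k(w)+C(\bar\rho^2+\eta), \tag{8}$$
where $\bar\rho=\max_{k\in\mathcal A}\rho_k$. If $\mathcal A$ is empty, then $\bar\rho=0$ and telescoping gives $\mathcal E\le C$. Otherwise $\log2\le\bar\rho\le2H$.

If $\mathcal C_{\mathcal A}=\{0\}$, the first sum is at least $c\Psi(|w|)$. Telescoping bounds the long-run average of $\mathbb E\Psi(|W^r|)$ by $C\bar\rho^2$. Since $s\le\bar\rho+2\Psi(s)/\bar\rho$ for $s\ge0$, we get $\mathcal E\le C\bar\rho$.

In general, $\Psi(s)\ge\eta s-1$. So (8) is at most $|w|^2-c\eta|w|+C\bar\rho^2$, and $\mathcal E\le C\bar\rho^2/\eta$. Substituting the values of $\bar\rho$ proves all the upper bounds. Inequality (8) also gives $\mathbb E|W^R|=O(\sqrt R)$ for fixed $\eta$ and $T$.

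**Lower bound in (a).** Shared seeds correlate the clients, so we must rule out cancellation between their displacements. We do this by tilting the batches of one client and leaving the seeds unchanged.

Let client $k$ be active and quasi-separable, and let $v\in\mathcal C_k$ be a unit vector. Put $s=\eta\sqrt T$, and let $A$ be a large constant chosen below. We may assume $s\ge\log H$ and $T\ge A^2$, since otherwise the claimed lower bound is nonpositive for large $C$.

Condition on $W^r=w$ with $|w|\le s$. By (4), every client's endpoint has $L^2$ norm at most $C_0s$. With $D_t$ from Lemma B.2 for client $k$, define
$$\psi_t=\tfrac12\bigl(\operatorname{sgn}D_t-\mathbb E_t[\operatorname{sgn}D_t\mid z_t]\bigr),\qquad\Xi=\prod_{t<T}\Bigl(1+\frac{A\psi_t}{\sqrt T}\Bigr).$$
We have $|\psi_t|\le1$, and $\psi_t$ has mean zero over client $k$'s batch at step $t$. Thus $\Xi\ge0$ has mean one, even conditionally on all seeds and all other clients' batches. Under $\mathbb Q=\Xi\cdot\mathbb P$, the other clients' endpoints keep their original laws. Since $(1+x)^4\le1+4x+11x^2$ for $|x|\le1$, we also have $\mathbb E\Xi^4\le e^{11A^2}$.

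Under $\mathbb Q$, the conditional mean of $-\langle v,G_t\rangle$ at client $k$ equals
$$\sum_i\lambda_i(w_t)\langle a_i,v\rangle+\frac A{2\sqrt T}\,\mathbb E_t|D_t|\ \ge\ \frac{cA}{\sqrt T}.$$
Therefore
$$\mathbb E_{\mathbb Q}\langle v,W^{r+1}\rangle\ge\frac{(cA-1)s}K-C_0s\ge s$$
once $A$ is a large enough constant. By Hölder's inequality,
$$s\le\mathbb E\bigl[\Xi|W^{r+1}|\bigr]\le\bigl(\mathbb E|W^{r+1}|\bigr)^{1/2}\bigl(\mathbb E|W^{r+1}|^2\bigr)^{1/4}\bigl(\mathbb E\Xi^4\bigr)^{1/4}.$$
Hence $\mathbb E|W^{r+1}|\ge cs$ whenever $|w|\le s$, and (7) proves the bound.

**Lower bound in (b).** Take a unit vector $v\in\mathcal C_{\mathcal A}$ and put $X_r=\langle v,W^r\rangle$. Let
$$M_r=-\frac\eta K\sum_{t<T}\sum_{k\in\mathcal A}\langle v,G_t^k-\mathbb E_tG_t^k\rangle .$$
Every active client has $-\langle v,\mathbb E_tG_t^k\rangle\ge0$. Hence $X_{r+1}\ge X_r+M_r-\zeta_r$, where $\zeta_r\ge0$ bounds the contribution of the stopped clients and $\mathbb E\zeta_r\le C_1\eta$.

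Condition one increment of $M_r$ on the past, on $z_t$, and on all current batches except that of one active quasi-separable client. Lemma B.2 then shows that its variance given the past is at least $c\eta^2$. Its fourth moment is at most $C\eta^4$. Given $W^r$, orthogonality and Burkholder's inequality yield
$$\mathbb EM_r^2\ge c\eta^2T,\qquad\mathbb EM_r^4\le C\eta^4T^2 .$$
So $\mathbb E[M_r^2;\,|M_r|\le b]\ge c\eta^2T$ whenever $b\ge C_2\eta\sqrt T$.

The function $\varphi(x)=b\log(1+e^{x/b})$ is increasing, convex and 1-Lipschitz, with $\varphi''\ge c/b$ on $[-2b,2b]$. Therefore
$$\mathbb E\varphi(X_{r+1})-\mathbb E\varphi(X_r)\ge\frac{c_1\eta^2T}b\,\mathbb P(|X_r|\le b)-C_1\eta .$$
Choose $b=c_1\eta T/(2C_1)$. This is admissible once $T$ exceeds a constant, and for smaller $T$ the claim is trivial. Sum over $r<R$ and use $\mathbb E\varphi(X_R)=O(\sqrt R)$ to get
$$\limsup_{R\to\infty}\frac1R\sum_{r<R}\mathbb P(|X_r|\le b)\le\frac12 .$$
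The long-run average of $\mathbb E|W^r|$ is thus at least $b/2$, which gives $\mathcal E\ge c\eta T-C$. ∎

### B.4 Virtual Path Analysis: Proof of Theorem 2.4(a)–(c)

Part (a) is (3), because $d(w)=|w|$ for an overlapping client.

**Proof of (b).** The optimality conditions give $\hat w=\sum_i\alpha_ia_i$, where $\alpha_i\ge0$ and $\alpha_i=0$ unless $\langle a_i,\hat w\rangle=1$. Put $q_t=(\log t+\beta)\hat w$. Lemma B.1 gives
$$\langle\nabla\bar f,\hat w\rangle\le-\Lambda,\qquad\mathbb E_t|G_t|^2\le C\Lambda_t,\qquad\bar f(\hat w\log t)\le C/t .$$
For a large constant $\beta$, the contribution of $\beta\hat w$ absorbs $\eta^2\mathbb E_t|G_t|^2$. Convexity then gives
$$\mathbb E_t|w_{t+1}-q_t|^2\le|w_t-q_t|^2-2\eta\bar f(w_t)+C/t .$$

Let $\mu=\max_i(-\langle a_i,w_t\rangle)$. We have $\mathbb E_t\langle\hat w,w_{t+1}\rangle\ge\langle\hat w,w_t\rangle$ and
$$\langle\hat w,q_t-w_t\rangle=\sum_i\alpha_i\bigl(\log t+\beta-\langle a_i,w_t\rangle\bigr)\le C+C\log(1+te^\mu).$$
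Replacing $q_t$ by $q_{t+1}$ on the left therefore costs at most $\frac Ct\bigl(1+\log(1+te^\mu)\bigr)$. For $\delta\in(0,1]$ and $t\ge1/\delta$, Bernoulli's inequality gives
$$\log(1+te^\mu)\le\log(1/\delta)+\delta t\log(1+e^\mu)\le\log(1/\delta)+C\delta t\,\bar f(w_t).$$
Fix $\delta$ small enough that the last term is absorbed by $-2\eta\bar f(w_t)$. Then, for $t\ge1/\delta$,
$$\mathbb E|w_{t+1}-q_{t+1}|^2\le\mathbb E|w_t-q_t|^2+C/t .$$
Summing proves (b). ∎

**Proof of (c).** We use three standard results.

- *Martingale invariance principle* [23, Theorem 7.1.4]. Suppose martingale differences have uniformly bounded fourth moments. Suppose also that, for each $s$, $T^{-1}$ times the sum of their conditional covariances up to $sT$ tends to $s\Sigma$ in probability. Then the rescaled martingale converges to Brownian motion with covariance $\Sigma$.
- *Skorokhod problem* [21]. Let $\mathcal C$ be closed and convex with nonempty interior in $L$. For each continuous path $M$ starting in $\mathcal C$, there is a unique continuous path $Z=M+J'$ in $\mathcal C$ such that $J'$ starts at $0$, has bounded variation, and satisfies $\langle v-Z,dJ'\rangle\ge0$ for all $v\in\mathcal C$. The map $M\mapsto Z$ is continuous in the uniform norm.
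- *Reversibility* (see [22]). Normally reflected Brownian motion in a convex polyhedron is symmetric with respect to Lebesgue measure.

Assume $|w_0|=o(\sqrt T)$.

*Step 1: The non-core rows act rarely.* Summing (2) with $q=0$ gives
$$\mathbb E|w_T|^2+c\sum_{t<T}\mathbb E\,d(w_t)\le CT. \tag{9}$$
Lemma B.1 gives $\mathbb E\langle v^*,w_T-w_0\rangle\ge\eta\sum_{t<T}\mathbb E\Lambda_t$. Combining this with (9), and applying a union bound to (3), we get
$$\sum_{t<T}\mathbb E\Lambda_t\le C\sqrt T,\qquad d^*:=\max_{t\le T}d(w_t)=o_{\mathbb P}(\sqrt T). \tag{10}$$

*Step 2: The core chain has at most one invariant law.* Let $Q$ be the kernel on $S$ of the update $x\mapsto x-\eta g^\circ P_Sz$. It is Feller by dominated convergence. Choose an example $\xi$ that has a core row, and put
$$\omega(z)=\max_{j:\,(\xi,j)\text{ core}}(-\langle a_{\xi j},z\rangle)_+,\qquad U=\{z\in S:\omega(-z)>\omega(z)\}.$$
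The open cone $U$ contains $P_Se_{y_\xi}$, so it is nonempty.

Take the batch consisting only of $\xi$, a unit vector $v\in U$, and $P_Sz=rv$. Since $\ell^\circ_\xi=\omega+O(1)$, the step is $\gamma(r)v$, where $\gamma$ is continuous, $\gamma(0)=0$, and
$$\gamma(r)\sim\tfrac12\eta r^2\bigl(\omega(-v)-\omega(v)\bigr)\qquad(r\to\infty).$$
So the smooth map from $P_Sz$ to the step has an image containing $U$. Smooth maps from $S$ to $S$ send null sets to null sets. Hence $Q(x,\cdot)$ charges every subset of $x+U$ of positive Lebesgue measure.

Any two translates of $U$ meet in a nonempty open set. Thus $Q(x,\cdot)$ and $Q(x',\cdot)$ are never mutually singular. Two distinct ergodic invariant laws would be mutually singular and would supply such a pair $x,x'$. So there is at most one invariant law.

*Step 3: Averaging.* Fix $s\in(0,1]$, and let $\nu_T$ be the empirical law of $(x_t)_{t<sT}$. These random measures are tight by (9). For bounded Lipschitz $\varphi$, Lemma B.1(3) gives
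$$\mathbb E_t\varphi(x_{t+1})=Q\varphi(x_t)+O(\Lambda_t).$$
By (10) and the martingale law of large numbers, $\nu_T(Q\varphi-\varphi)\to0$ in probability. Apply this to a countable determining family of functions $\varphi$. Every subsequential limit of $\nu_T$ is then almost surely invariant for $Q$. So an invariant law $\nu$ exists, and $\nu_T\to\nu$ in probability by Step 2.

The function $h(x)=\mathbb E[(g^\circ)^2\mid x]$ is bounded and continuous, and it is positive by Step 2. Put $\tau^2=\nu(h)>0$. Then
$$T^{-1}\sum_{t<sT}h(x_t)\to s\tau^2\quad\text{in probability}. \tag{11}$$
Since $\mathbb E_tg_t^2=h(x_t)+O(\Lambda_t)$ and $g_t$ has bounded fourth moments, also $T^{-1}\sum_{t<T}g_t^2\to\tau^2$.

*Step 4: The noise is Brownian.* Write $u_t=u_0+M_t+J_t$, where
$$M_t=-\eta\sum_{l<t}P_L(G_l-\mathbb E_lG_l),\qquad J_t=\eta\sum_{l<t}\sum_{i\in I_+}\lambda_i(w_l)P_La_i .$$
Given the past, $P_Lz_l$ is independent of $g^\circ_l$. Hence $M^\circ_t=-\eta\sum_{l<t}g_l^\circ P_Lz_l$ is a martingale whose increments have conditional covariance $\eta^2h(x_l)I_L$. By (11), it rescales to $\eta\tau$ times standard Brownian motion in $L$. Doob's inequality, Lemma B.1(3) and (10) give
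$$\mathbb E\max_{t\le T}|M_t-M_t^\circ|^2\le C\sqrt T .$$
So $M$ has the same limit.

*Step 5: The drift acts as normal reflection.* Interpolate $u$, $M$ and $J$ linearly, and let $Z=M+J'$ solve the Skorokhod problem in $\mathcal C$. The solution map commutes with scaling because $\mathcal C$ is a cone. By its continuity, $T^{-1/2}Z_{sT}\Rightarrow\eta\tau Y_s$. It remains to compare $u$ with $Z$.

A ball of some radius $r_0>0$ around $v^*$ in $L$ lies in $\mathcal C$. Taking $v$ to be $Z$ plus a point of that ball gives $\langle v^*,dJ'\rangle\ge r_0|dJ'|$. The total variation of $J'$ on $[0,T]$ is therefore at most $C|J'_T|=O_{\mathbb P}(\sqrt T)$.

Since $Z\in\mathcal C$, we have $\langle Z,dJ\rangle\ge0$. Taking $v$ to be the projection of $u$ onto $\mathcal C$ gives $\langle Z-u,dJ'\rangle\le d^*|dJ'|$. Thus
$$\tfrac12\,d|u-Z|^2=\langle u-Z,dJ-dJ'\rangle\le\langle u,dJ\rangle+d^*|dJ'| .$$
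The second term integrates to $o_{\mathbb P}(T)$.

For the first term, on $[t,t+1]$ we have $\langle a_i,u\rangle\le\langle a_i,w_t\rangle+Cd^*+C|G_t|$. Lemma B.1(1) gives
$$\lambda_i(w)\langle a_i,w\rangle\le2\lambda_i(w)\log T+C/T,$$
and $\max_{t<T}|G_t|=O_{\mathbb P}(\log T)$. By (10), the integral of the first term over any initial interval of $[0,T]$ is at most
$$C+C\bigl(d^*+O_{\mathbb P}(\log T)\bigr)\sum_{t<T}\Lambda_t=o_{\mathbb P}(T).$$
Hence $\sup|u-Z|=o_{\mathbb P}(\sqrt T)$. Since $|x_t|\le d^*$, the functional limit follows.

*Step 6: The endpoint law.* This fact is classical, and we include a short proof. Let $m=\dim L$, let $\zeta$ be standard Gaussian in $L$, and let $B_r$ be the ball of radius $r$ around $0$. In a cone, $\langle Y,dJ'\rangle=0$, as one sees by taking $v=0$ and $v=2Y$. By Itô's formula, $|Y|^2$ is a squared Bessel process of dimension $m$. Started at $v$, the process therefore satisfies $\mathbb P_v(|Y_1|<r)=\mathbb P(|v+\zeta|<r)$.

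For continuous compactly supported $\varphi$, reversibility gives
$$\int_{\mathcal C\cap B_r}\mathbb E_v\varphi(Y_1)\,dv=\int_{\mathcal C}\varphi(v)\,\mathbb P(|v+\zeta|<r)\,dv .$$
Divide by $\operatorname{vol}(\mathcal C\cap B_r)=\mathbb P(\zeta\in\mathcal C)\operatorname{vol}(B_r)$ and let $r\to0$. Continuity in the starting point yields $\mathbb E_0\varphi(Y_1)=\mathbb E[\varphi(\zeta)\mid\zeta\in\mathcal C]$. ∎

### B.5 The GradIP Phenomenon: Proof of Theorem 2.4(d)

If the client is not separable, Lemma B.2 gives $\mathbb E_t|\langle p,G_t\rangle|\ge c|p|$. Also $\mathbb E_t\langle p,G_t\rangle^2\le C|p|^2$. The Paley–Zygmund inequality proves the claim.

Now suppose the client is separable. Then $\Lambda\le\min(1,\bar f)$, because $1-\pi\le-\log\pi$. The formulas in Lemma B.1 and its proof give
$$|\nabla\bar f|\ge\Lambda/|\hat w|,\qquad\|\nabla^2\bar f\|\le C\Lambda,\qquad\Lambda(w+\delta)\le e^{C|\delta|}\Lambda(w),$$
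and $\mathbb E_t|G_t|^m\le C\Lambda_t^m$ for $m=2,3$. Treating $|\delta|\le1$ and $|\delta|>1$ separately, the first-order Taylor remainder of $\bar f$ for a step $\delta$ is at most $C(\Lambda|\delta|^2+|\delta|^3)$. Hence
$$\mathbb E_t\bar f(w_{t+1})\le\bar f(w_t)-c\Lambda_t^2+C\Lambda_t^3 .$$
For a small constant $\delta_0>0$, the process $V_t=\min(\bar f(w_t),\delta_0)$ therefore satisfies
$$\mathbb E_tV_{t+1}\le V_t-c\Lambda_t^2\,\mathbf 1\{V_t<\delta_0\}.$$
So $V_t$ converges almost surely, and $\sum_t\Lambda_t^2\mathbf 1\{V_t<\delta_0\}<\infty$ almost surely. By part (b), $V_t\to0$ in probability, so the limit is $0$ and $\sum_t\Lambda_t^2<\infty$. Thus $\sum_t\mathbb E_t|G_t|^2<\infty$, which implies $\sum_t|G_t|^2<\infty$ almost surely. In particular, $\mathrm{GradIP}_t\to0$. ∎

### B.6 Systematic Drift: Proof of Proposition 2.6

Let $m_T(w)=\mathbb E[W^{r+1}\mid W^r=w]$.

For (a), apply Theorem 2.4(b) to the active separable clients and (4) to the active overlapping clients. This gives
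$$\Bigl|m_T(w)-\frac{\log T}K\sum_k\hat w_k\Bigr|\le C\bigl(|w|+\sqrt{\log T}\bigr),$$
where the sum runs over the active separable clients. For large $T$ we get $|w|+|m_T(w)|\ge c\log T$ for all $w$. Apply (7).

For (b), take any starting points $w^{(T)}=o(\sqrt T)$. By (4), the rescaled endpoints are bounded in $L^2$, and only those of active quasi-separable clients can have nonzero limits. Theorem 2.4(c) then gives
$$\frac{m_T(w^{(T)})}{\sqrt T}\to\frac\eta K\sum_k\tau_k\mathbb EY_1^{(k)}\ne0 .$$
It follows that $\inf_w(|w|+|m_T(w)|)\ge c\sqrt T$ for large $T$, since otherwise a subsequence of near-minimizers would contradict this limit. Apply (7). Replicating the clients changes neither $m_T$ nor $f$, so the constants do not depend on $N$. ∎
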